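# A note on a short proof of the impossibility of conditional PAC-efficient reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Zeng (2025) that, for non-atomic inputs, a routing algorithm is conditionally Probably Approximately Correct (PAC) efficient exactly when it calls the fast model with probability at most $\alpha$ at almost every input. Up to a null event, the event of calling the fast model is an increasing union of events to which the guarantee applies directly. The proof therefore needs no total variation bound, no error term and no argument by contradiction.

## 1 Introduction

PAC reasoning (Zeng et al., 2025) lowers the cost of a large language model by sending some inputs to a cheaper model, with a statistical guarantee on the resulting loss. Zeng (2025, Theorem 3) states that only trivial routers can give this guarantee at almost every individual input. A later version of that paper (Zeng and Jing, 2026, Theorem 1) keeps the conclusion only where the fast model's loss exceeds the tolerance, and there it follows from the definition. Our subject is the original, stronger statement, which also covers inputs that the fast model answers well.

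The closest earlier proof is that of Vovk (2012, Proposition 4) for prediction sets, which builds on Lei and Wasserman (2014). It assumes a violation on a set of positive measure and shrinks the set until the violation has a uniform margin. A lemma shrinks the set again until its mass is small, the labels on it are changed, and a total variation bound for product measures gives a contradiction. Zeng (2025) takes a similar route with a small ball. That proof invokes an almost-everywhere guarantee at the centre of the ball, which may be an exceptional point.

Shorter arguments are known in conformal prediction, but they start from stronger guarantees. Angelopoulos et al. (2024, Theorem 4.5) add a point mass to the distribution, and so need validity outside the non-atomic class. Tibshirani et al. (2026, Theorem 5) change the label at a single point, and so need validity at every point of the support; their footnote 4 sets the almost-everywhere case aside. Both arguments also pass through total variation.

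In this note, we prove the almost-everywhere theorem without estimating the distance between any two distributions. Changing the labels locally is the idea of Lei and Wasserman and of Vovk. That a learner cannot separate two targets which agree on its sample is the usual no-free-lunch observation. Our contribution is to keep the event that the sample misses the changed region *inside* the probability. The bound is then $\alpha$ for regions of any size, and continuity of probability finishes the proof.

## 2 Preliminaries

### 2.1 A router system

Fix a separable metric space $\mathcal X$ of inputs with its Borel sets, a measurable space $\mathcal Y$ of outputs, a fast model $\tilde f:\mathcal X\to\mathcal Y$ and a loss $\ell:\mathcal Y\times\mathcal Y\to[0,\infty)$. All maps are measurable. A data distribution $P$ consists of an input distribution $\mu=P_X$ and an expert $f:\mathcal X\to\mathcal Y$. We call $\mu$ *non-atomic* if $\mu(\{x\})=0$ for all $x$.

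An algorithm $\mathcal A$ receives $\mathcal D_{\rm cal}=((x_i,f(x_i)))_{i=1}^n$, where the $x_i$ are independent draws from $\mu$, and possibly an independent random seed. It may know $\tilde f$, $\ell$ and $\mu$, but it sees $f$ only through $\mathcal D_{\rm cal}$. It returns a router $g:\mathcal X\to\{0,1\}$. The composite model $\hat f$ answers with $\tilde f$ where $g=0$ and with $f$ where $g=1$, so its risk at $x$ is
$$R(\hat f;x)=\mathbf 1\{g(x)=0\}\,\ell(\tilde f(x),f(x)).$$
We write $S=\{x_1,\dots,x_n\}$, and $\mathbb P$ for probability over the sample and the seed.

### 2.2 PAC efficiency

Fix $\epsilon>0$ and $\alpha\in(0,1)$.

**Definition 1** (Conditional PAC efficiency). $\mathcal A$ is *$(\epsilon,\alpha)$-conditionally PAC efficient at $\mu$* if, for every expert $f$,
$$\mathbb P\big(R(\hat f;x)>\epsilon\big)\le\alpha\quad\text{for $\mu$-almost every }x.$$

**Definition 2** (Triviality). $\mathcal A$ is *$\alpha$-trivial at $\mu$* if, for every expert $f$,
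$$\mathbb P\big(g(x)=0\big)\le\alpha\quad\text{for $\mu$-almost every }x.$$

In both definitions the exceptional set may depend on $f$.

## 3 Impossibility of conditional PAC efficiency

**Theorem 3** (Impossibility). *Let $\mu$ be non-atomic. Assume the fast model can be wrong, in the sense that some $h:\mathcal X\to\mathcal Y$ satisfies $\ell(\tilde f(x),h(x))>\epsilon$ for $\mu$-almost every $x$. Then $\mathcal A$ is $(\epsilon,\alpha)$-conditionally PAC efficient at $\mu$ if and only if it is $\alpha$-trivial at $\mu$.*

**Remark 4.** Quantifying both sides over $\mu$ gives Theorem 3 of Zeng (2025). We have made explicit three conventions on which Lemma 5 of that paper relies:

1. The expert varies with $P$. That lemma changes the labels.
2. Non-atomicity is a property of $P_X$. That lemma takes balls of arbitrarily small mass.
3. An output with loss above $\epsilon$ is available at each input. That lemma draws one from a distribution $Q_\epsilon$, whose role $h$ plays here.

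The statement is false if any one of these is dropped (Example 7). For the 0–1 loss, the existence of $h$ already follows from the printed assumption of non-trivial loss (Lemma 6). The proof below does not use the appendix.

*Proof of Theorem 3.* ($\Leftarrow$) If $R(\hat f;x)>\epsilon$, then $g(x)=0$.

($\Rightarrow$) Fix an expert $f$, with router $g$, and a countable base $\mathcal B$ of open sets of $\mathcal X$. For $B\in\mathcal B$, run $\mathcal A$ with the same inputs and seed on the expert that equals $h$ on $B$ and $f$ elsewhere, and call the result $g_B$. If $S$ misses $B$, the two runs see the same data, so $g_B=g$. Hence, for almost every $x\in B$,
$$\mathbb P\big(g(x)=0,\ S\cap B=\emptyset\big)\ \le\ \mathbb P\big(g_B(x)=0\big)\ \le\ \alpha. \tag{1}$$
The last step is Definition 1 for the new expert, against which the fast model's loss at $x$ exceeds $\epsilon$.

Since $\mathcal B$ is countable, almost every $x$ satisfies (1) for all $B\in\mathcal B$ containing it. For such an $x$, take $B_1\supseteq B_2\supseteq\cdots$ in $\mathcal B$ with intersection $\{x\}$. As $S$ is finite, the events on the left of (1) increase to $\{g(x)=0,\ x\notin S\}$, so
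$$\mathbb P\big(g(x)=0,\ x\notin S\big)\le\alpha. \tag{2}$$
Finally, $x\notin S$ almost surely, because $\mu(\{x\})=0$. $\square$

**Remark 5.** The same argument covers two further settings.

*Random labels.* If $P$ ranges over all joint distributions with marginal $\mu$, define $g_B$ by replacing $y_i$ with $h(x_i)$ whenever $x_i\in B$. The new data are an independent sample from a distribution with marginal $\mu$ and label $h$ on $B$, so the proof is unchanged.

*Point masses.* Non-atomicity enters only in the last sentence, so (2) holds for every $\mu$, including distributions on a countable set of prompts. Put $q(x)=\mathbb P(x\notin S)=(1-\mu(\{x\}))^n$. Then (2) gives, for almost every $x$,
$$\mathbb P\big(g(x)=0\big)\le 1-q(x)+\min\{\alpha,q(x)\}. \tag{3}$$
This bound is sharp. For $x\in S$, let the router call the fast model exactly when the observed loss at $x$ is at most $\epsilon$. For $x\notin S$, let it do so when $Uq(x)\le\alpha$, where the seed $U$ is uniform on $[0,1]$. Where the loss exceeds $\epsilon$, the fast model is called with probability $\min\{\alpha,q(x)\}$, so Definition 1 holds. At all other inputs, (3) is an equality.

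## 4 Conclusion

The impossibility of conditional PAC efficiency comes from one fact: a finite sample that misses a point also misses a neighbourhood of it, and the expert could be anything there. The resulting proof keeps the input distribution fixed and does not use completeness of $\mathcal X$. In particular, knowing the input distribution exactly does not help the router. By (2), any use of the fast model beyond probability $\alpha$ must come from inputs that already occurred in calibration.

## A Technical remarks on the hypotheses

Zeng (2025) says that the fast model has *non-trivial loss* if $\ell(\tilde f(x),f(x))>\epsilon$ on a set of positive measure. This appendix compares the hypotheses of that paper with ours.

**Lemma 6** (Existence of $h$). *A map $h$ as in Theorem 3 exists for every $\mu$ in each of the following cases.*

*(a) The loss is the 0–1 loss, and the fast model has non-trivial loss for some $P$.*

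*(b) Every $x$ admits a $y$ with $\ell(\tilde f(x),y)>\epsilon$, and $\mathcal Y$ is countable.*

*(c) Every $x$ admits such a $y$, $\mathcal X$ is complete, and $\mathcal Y$ is standard Borel.*

*Proof.* (a) Non-trivial loss forces $\epsilon<1$ and provides two distinct outputs $a,b$. Put $h(x)=a$ if $\tilde f(x)\ne a$, and $h(x)=b$ otherwise.

(b) Enumerate $\mathcal Y$ and let $h(x)$ be the first suitable $y$.

(c) We use the Jankov–von Neumann theorem (Kechris, 1995, Theorems 18.1 and 21.10) in this form: a Borel subset of a product of two standard Borel spaces, with all vertical sections non-empty, contains the graph of a universally measurable map. Apply it to $\{(x,y):\ell(\tilde f(x),y)>\epsilon\}$. The resulting map agrees $\mu$-almost everywhere with a Borel map $h$. $\square$

**Example 7** (Each convention in Remark 4 is needed). Let $\mathcal X=[0,1]$, $\mathcal Y=\{0,1\}$, $\epsilon<1$, $n\ge1$ and $f=\mathbf 1_{[0,1/2)}$. In each case below, the fast model has non-trivial loss against $f$, and a non-trivial router has zero risk.

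1. *A fixed expert.* Take the 0–1 loss, $\tilde f\equiv0$ and $g=\mathbf 1_{[0,1/2)}$. Against the single expert $f$, the risk is zero under every input distribution. For uniform $\mu$, the fast model is always called on a set of measure $1/2$.

2. *Point masses.* Take the 0–1 loss and $\tilde f\equiv0$, and let $g(x)=0$ exactly when $(x,0)$ occurs in $\mathcal D_{\rm cal}$. The risk is zero for every expert and every $\mu$. For the expert $f$ and $\mu=(1-p)\delta_0+p\delta_1$ with $\alpha<p<1$, we have $\mathbb P(g(1)=0)\ge p>\alpha$. So it is not enough that $\mathcal X$ has no isolated points.

3. *Inputs at which the fast model cannot be wrong.* Take $\ell(\tilde y,y)=\mathbf 1\{\tilde y<y\}$, $\tilde f=\mathbf 1_{[1/2,1]}$, $g=\mathbf 1_{[0,1/2)}$ and uniform $\mu$. The risk is zero for every expert, and the fast model is always called on $[1/2,1]$.

## References

- Angelopoulos, A. N., Barber, R. F., and Bates, S. (2024). Theoretical foundations of conformal prediction. *arXiv preprint arXiv:2411.11824*.
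- Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.
- Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *Journal of the Royal Statistical Society: Series B*, 76:71–96.
- Tibshirani, R. J., Barber, R. F., and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. *arXiv preprint arXiv:2608.27310*.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. In *Proceedings of the Asian Conference on Machine Learning*, pages 475–490. PMLR. Full version: arXiv:1209.2673.
- Zeng, H. (2025). A note on the impossibility of conditional PAC-efficient reasoning in large language models. *arXiv preprint arXiv:2512.03057*, version dated December 4, 2025.
- Zeng, H., Huang, J., Jing, B., Wei, H., and An, B. (2025). PAC reasoning: Controlling the performance loss for efficient reasoning. *arXiv preprint arXiv:2510.09133*.
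- Zeng, H. and Jing, B. (2026). A note on conditional PAC-efficient reasoning in large language model routing. Revised version of *arXiv:2512.03057*.
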